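# Universal Inadmissibility of Sample Quantiles and of Resistant Equivariant Estimators under Smooth Errors

Claude

*Autonomous unpublished manuscript*

In a linear model with fixed design, every equivariant estimator whose fit to nearly exact data withstands one outlier is shown to be stochastically dominated: one competitor has strictly larger covering probability for every ball centered at the true parameter. The result is exact. It applies to the sample median from $n=3$ on, and to regression quantiles when no leverage is too large. The errors are independent and range over a nonparametric family of positive $C^1$ densities with a common quantile and uniform bounds. Neither the differentiability nor the global nature of the bounds can be dropped.

For large i.i.d. samples, and under conditions on the kernel, the bandwidth and the local smoothness, a safeguarded kernel estimator dominates the sample quantile in the same exact sense. It retains the asymptotic gain found by Falk, uniformly from arbitrarily short intervals up to intervals of fixed length.

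*AMS 2020 subject classifications.* Primary 62C15; secondary 62G05, 62G30, 62G35.

*Key words and phrases.* Covering probability, universal domination, sample quantile, regression quantile, exact fit, kernel estimator.

## 1. Introduction and main result

Fix $q\in(0,1)$ and put $\bar q=1-q$. Let $F_n$ be the empirical distribution function (df) of a sample $Y_1,\dots,Y_n$ from a law with $q$-quantile $\theta$. The sample quantile $S_n=F_n^{-1}(q)=Y_{r:n}$, where $r=\lceil nq\rceil$, competes with the kernel estimator

$$\hat q_n=\alpha_n^{-1}\int_0^1F_n^{-1}(x)\,k((q-x)/\alpha_n)\,dx. \tag{1.1}$$

Following work of Reiss (1980), Falk (1985) proved, for smooth laws, suitable $k$ and $\alpha_n$, and each fixed $t$, that $\hat q_n$ is eventually more likely than $S_n$ to fall within $tn^{-1/2}$ of $\theta$. Xiang (1995) and Maesono and Penev (2011) refined the underlying normal approximation. Mean square errors are compared by Falk (1984) and Sheather and Marron (1990), and for regression quantiles by Fernandes, Guerre and Horta (2021).

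These limit theorems yield no sample size at which the competitor wins for *all* symmetric intervals. That property would settle the comparison, since it is equivalent to winning for every loss that is a nondecreasing function of the distance from $\theta$. Hwang (1985) calls it *universal domination*.

The requirement is severe. Brown and Hwang (1989) showed that least squares, with normal errors and orthonormal design, cannot be universally dominated in any dimension, in spite of the Stein effect. Nor does $\hat q_n$ dominate $S_n$ in general. Take Cauchy observations, $q=1/2$, $n$ odd and $k\ge0$, with positive weight on some order statistic above the median. Then $P\{|S_n-\theta|>t\}=O(t^{-r})$ as $t\to\infty$. But $r-1$ large observations carry $\hat q_n$ beyond $\theta+t$, and this has probability at least $ct^{-(r-1)}$ (compare Jurečková, 1981).

We show that the sample quantile is nevertheless universally dominated in smooth nonparametric models, whenever it is not a sample extreme. The cause is its resistance to outliers, so the conclusion extends to a large class of location and regression estimators. In Section 2 we show that, in large samples, exact domination of $S_n$ is compatible with the whole of Falk's gain. For admissibility of the sample median under invariant losses, without smoothness, see Brown (1988).

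For a df $F$ write $\bar F=1-F$ and $w=-\log(F\bar F)$, so that $w>1$. Call a family $\mathcal F$ of dfs *regular* if

- each $F\in\mathcal F$ satisfies $F(0)=q$ and has a positive $C^1$ density $f$ on $\mathbb R$;
- the derivatives $f'$ are equicontinuous on compact sets;
- for one constant $L\ge1$ and all $F\in\mathcal F$,

$$|f'|\le Lwf,\qquad f\ge (F\bar F)^L. \tag{1.2}$$

For example, let $f_0$ be a normal, logistic, Student, Cauchy or Gumbel density. Take all densities proportional to $f_0e^g$ with $|g|,|g'|,|g''|\le C$, rescale them by factors in $[1/C,C]$, and center them at their $q$-quantiles. This family is regular for every $C\ge1$. Finite unions of regular families are regular.

Consider the model $Y_i=x_i^\top\theta+e_i$, $1\le i\le n$. The $n\times p$ matrix $X$ with rows $x_i^\top$ is fixed and has rank $p$, and the errors are independent with dfs $F_1,\dots,F_n$. An estimator $S:\mathbb R^n\to\mathbb R^p$ is *equivariant* if $S(y+Xb)=S(y)+b$ for all $y$ and $b$. We call it *resistant* if, for every $j$,

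$$\lim_{\varepsilon\downarrow0}\ \sup\{|S(y)|:\ |y_i|\le\varepsilon\text{ for all }i\ne j\}=0. \tag{1.3}$$

This is a stable form, for one outlier, of the exact fit property (see Rousseeuw, 1984).

**1.4 THEOREM.** *Let $\mathcal F$ be regular, let $S$ be measurable, equivariant and resistant, and let $\|\cdot\|$ be a norm on $\mathbb R^p$ given by an inner product. Then there is an equivariant estimator $T$ such that*

$$P\{\|T-\theta\|\le t\}>P\{\|S-\theta\|\le t\}$$

*for all $t>0$, all $\theta\in\mathbb R^p$ and all $F_1,\dots,F_n\in\mathcal F$. Moreover, $\sup\|T-S\|$ can be made arbitrarily small.*

**1.5 REMARKS.** (i) If $\ell\ge0$ is nondecreasing and not constant on $(0,\infty)$, then $E\ell(\|T-\theta\|)<E\ell(\|S-\theta\|)$ whenever the right side is finite.

(ii) For a scale equivariant estimator, (1.3) says only that $S$ stays bounded when all observations but one stay bounded. In the location model this holds for every equivariant linear combination of $Y_{2:n},\dots,Y_{n-1:n}$. Thus the theorem covers the median for $n\ge3$, trimmed means, and the kernel estimator itself once it ignores the two extremes. It also covers the Hodges–Lehmann estimator for $n\ge5$.

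(iii) Let $S$ be a measurable equivariant choice of the regression $q$-quantile of Koenker and Bassett (1978), and put $a=\min(q,\bar q)$. If $|y_i|\le\varepsilon$ for $i\neq j$, comparison of the objective function at $b=S(y)$ and at $0$ gives

$$a\sum_{i\ne j}|x_i^\top b|-(1-a)|x_j^\top b|\le2n\varepsilon.$$

The left side is at least $\{a(1-h_j)^{1/2}-(1-a)h_j^{1/2}\}|Xb|$, where $h_j=x_j^\top(X^\top X)^{-1}x_j$. Hence $S$ is resistant if all $h_j<a^2/(q^2+\bar q^2)$. In particular, least absolute deviations is universally dominated whenever all leverages are below $1/2$.

(iv) Resistance cannot be omitted, by the theorem of Brown and Hwang. Note also that a regular family has full support and a bounded range of scales. The estimator $T$ constructed below depends on $\mathcal F$ through one small constant, it is not scale equivariant, and its gain may be very small.

**PROOF OF THEOREM 1.4.** Positive constants $c,C$ may change from line to line and never depend on the member of $\mathcal F$.

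We begin with consequences of (1.2). We have

$$f(x)\le\int_x^\infty|f'|\le L\int_{F(x)}^1-\log(u(1-u))\,du,$$

and a corresponding bound on the left. Also $x=\int_q^{F(x)}du/f(F^{-1}(u))$. Therefore

$$f\le Cwe^{-w},\qquad |x|\le Ce^{Lw(x)}. \tag{1.6}$$

In particular $|w'|\le fe^w\le Cw$, so $w(x+h)\le e^{C|h|}w(x)$. Uniformly over $\mathcal F$, it follows that $f$ and $f'$ are bounded, that $w$ and $1/f$ are bounded on compact sets, and that $w(x)\to\infty$ as $|x|\to\infty$. Furthermore,

$$|\log g(x+h)-\log g(x)|\le C|h|\,w(x),\qquad |h|\le1,\quad g\in\{f,F,\bar F\}. \tag{1.7}$$

Hence there is $h_0\in(0,1]$ with

$$f(x+h)+|f'(x+h)|\le Cf(x)\{F(x)\bar F(x)\}^{-1/2},\qquad |h|\le h_0. \tag{1.8}$$

The integrals of the right side over $(s,\infty)$ and over $(-\infty,s)$ are at most $C\bar F(s)^{1/2}$ and $CF(s)^{1/2}$, respectively.

*Construction.* After a linear change of parameter, $\|\cdot\|$ is the standard norm $|\cdot|$. By equivariance we may take $\theta=0$. Let $u_j$ be the $j$th unit vector of $\mathbb R^n$. By (1.3), $S(zu_j)=0$ for all real $z$.

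An identity $u_j=Xb+zu_l$ with $l\ne j$ is impossible, because applying $S$ would give $b=0$. For the same reason $u_j$ is not in the column space of $X$. Thus, for each $j$, every $y$ has a unique representation

$$y=X\beta+zu_j+v,\qquad v\in V_j,$$

where $V_j$ is the orthogonal complement of $u_j$ and the columns of $X$. In these coordinates put

$$E_j=\{y:\ |v|\le\varepsilon,\ |z|>\varepsilon^{1/2}\}.$$

For $l\neq j$ the projection of $u_j$ on $V_l$ is nonzero. The projection on $V_l$ of a point of $E_j$ therefore has length at least $c\varepsilon^{1/2}-\varepsilon$. So the $E_j$ are disjoint for small $\varepsilon$. With $\chi(z)=q-1_{\{z<0\}}$ define

$$T=S+\varepsilon D,\qquad D=\chi(z)x_j\ \text{ on }E_j,\qquad D=0\ \text{ outside }\textstyle\bigcup_jE_j. \tag{1.9}$$

In words, if all observations but one nearly fit a hyperplane, we move the estimate slightly towards the remaining observation. The estimator $T$ is equivariant and $|T-S|\le C\varepsilon$.

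*An identity for the gain.* We separate the estimator from the residuals, as in Pitman (1939), and differentiate the covering probability along a path of estimators, as in Hwang and Casella (1982).

Write $\mathbf f(y)=\prod_i f_i(y_i)$, and let $J_j>0$ be the constant Jacobian of $(\beta,z,v)\mapsto y$. For $0\le h\le\varepsilon$ and fixed $(z,v)$, the variable $b=S+hD$ is a translate of $\beta$. Hence

$$P\{|S+hD|\le t,\ Y\in E_j\}=J_j\int_{|v|\le\varepsilon}\int_{|z|>\varepsilon^{1/2}}\int_{|b|\le t}\mathbf f(Xb+zu_j+\eta)\,db\,dz\,dv,$$

where

$$\eta=v-XS(v+zu_j)-h\chi(z)Xx_j.$$

The vector $\eta$ does not depend on $b$. By (1.3) it tends to zero as $\varepsilon\to0$, uniformly in $(v,z,h)$. We assume from now on that $|\eta|\le h_0/2$ and $\varepsilon<1$.

The $h$-derivative of the integrand is $-\chi(z)$ times its derivative with respect to $b$ in direction $x_j$. Apply the divergence theorem to the innermost integral, integrate over $h$, and sum over $j$. With $s_i=x_i^\top b$ this gives

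$$P\{|T|\le t\}-P\{|S|\le t\}=\frac{c_\varepsilon}{t}\int_{|b|=t}H(b)\,d\sigma(b),\qquad H(b)=\sum_jJ_js_jG_j(b). \tag{1.10}$$

Here $c_\varepsilon>0$, $\sigma$ is surface measure (counting measure if $p=1$), and $G_j(b)$ is the average over $|v|\le\varepsilon$ and $0\le h\le\varepsilon$ of

$$-\int_{|z|>\varepsilon^{1/2}}\chi(z)\,f_j(s_j+z+\eta_j)\prod_{i\ne j}f_i(s_i+\eta_i)\,dz.$$

The bound (1.8) justifies the use of Fubini's theorem and shows that $G_j$ is $C^1$. It remains to find one $\varepsilon$ such that $H(b)+H(-b)>0$ for all $b\ne0$ and all $F_1,\dots,F_n\in\mathcal F$.

*Large $b$.* Let $w_i$ be the value at $s_i$ of the function $w$ belonging to $F_i$. Put

$$W=\max_iw_i,\qquad \Pi=\prod_if_i(s_i),\qquad \lambda=1/(128L).$$

Since $X$ has rank $p$, $W\to\infty$ uniformly as $|b|\to\infty$. By (1.7) there is $\varepsilon_1>0$ such that, for $\varepsilon\le\varepsilon_1$, the product $\prod_{i\ne j}f_i(s_i+\eta_i)/f_i(s_i)$ lies between $e^{-\lambda W}$ and $e^{\lambda W}$.

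Suppose $s_j>0$. The integral of $f_j(s_j+z+\eta_j)$ over $z<-\varepsilon^{1/2}$ is at least $c$, as the range $-2\le s_j+z\le-1$ shows. Its integral over $z>0$ is at most $Ce^{-w_j/2}$ by (1.8). The case $s_j<0$ is symmetric. Thus

$$\frac{s_jG_j(b)}{\Pi}\ge\frac{|s_j|}{f_j(s_j)}\left(ce^{-\lambda W}-Ce^{\lambda W-w_j/2}\right). \tag{1.11}$$

For large $W$, (1.2) and (1.6) give the following bounds on the right side.

- If $w_j\ge8\lambda W$, it is nonnegative.
- If $w_j=W$, then $|s_j|\ge1$ and $f_j(s_j)\le e^{-W/2}$, so it is at least $ce^{(1/2-\lambda)W}$.
- If $w_j<8\lambda W$, then $|s_j|/f_j(s_j)\le Ce^{2Lw_j}\le Ce^{W/8}$, so it is at least $-Ce^{(1/8+\lambda)W}$.

Consequently there is $R$, independent of $\varepsilon\le\varepsilon_1$ and of the $F_i$, such that $H(b)>0$ for $|b|>R$.

*Bounded $b$.* Equicontinuity on compact sets and the tail bound (1.8) imply that, uniformly over $\mathcal F$,

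$$\int\sup_{|u|\le h}\big(|f(x+u)-f(x)|+|f'(x+u)-f'(x)|\big)\,dx\to0\qquad(h\to0).$$

The omitted strip $|z|\le\varepsilon^{1/2}$ contributes $O(\varepsilon^{1/2})$. It follows that $\nabla G_j\to\nabla G_j^0$ as $\varepsilon\to0$, uniformly in $|b|\le R$ and in the $F_i$, where

$$G_j^0(b)=-\int\chi(z)f_j(s_j+z)\,dz\,\prod_{i\ne j}f_i(s_i)=(F_j(s_j)-q)\prod_{i\ne j}f_i(s_i).$$

Since $F_j(0)=q$ and the densities are bounded below on compact sets, $\sum_jJ_js_jG_j^0(b)\ge c|b|^2$ for $|b|\le R$. The mean value theorem, applied to $G_j-G_j^0$, now yields

$$H(b)+H(-b)=\sum_jJ_js_j\{G_j(b)-G_j(-b)\}\ge(2c-o(1))|b|^2,\qquad |b|\le R.$$

So (1.10) is positive for every $t>0$ once $\varepsilon$ is small enough. $\square$

Falk's comparison requires assumptions near the quantile only. The next result shows that such assumptions cannot give universal domination. It also shows that a Lipschitz log-density is not enough, even if it is known.

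**1.12 PROPOSITION.** *Let $Y_i=\theta+e_i$, $1\le i\le n$, with i.i.d. errors. Let $\mathcal G$ be one of the following families of error dfs.*

*(i) The single df with density $q\bar q\exp\{-x(q-1_{\{x<0\}})\}$, where $nq$ is not an integer.*

*(ii) All $F$ such that $\{F\}$ is regular and $F=F_0$ on $[-a,a]$. Here $a>0$ and $F_0$ are given, and $\{F_0\}$ is regular.*

*If a measurable estimator $T$, equivariant or not, satisfies $P\{|T-\theta|\le t\}\ge P\{|S_n-\theta|\le t\}$ for all $t>0$, $\theta\in\mathbb R$ and $F\in\mathcal G$, then $T=S_n$ almost everywhere.*

**PROOF.** (i) Take $0<c<\operatorname{dist}(nq,\mathbb Z)$ and put $g(\theta,y)=e^{-c|\theta|}\prod_i f(y_i-\theta)$. The log-likelihood has slope $nq-\#\{i:y_i<\theta\}$. Hence $\log g$ is Lipschitz in $\theta$, uniformly in $y$, and has its unique maximum at $\theta=S_n(y)$. For any estimator $T$, Fubini's theorem gives

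$$(2t)^{-1}\int e^{-c|\theta|}P_\theta\{|T-\theta|\le t\}\,d\theta=e^{O(t)}\int g(T(y),y)\,dy.$$

In particular the last integral is finite. Letting $t\to0$, we obtain $\int g(T,y)\,dy\ge\int g(S_n,y)\,dy$. This forces $T=S_n$ almost everywhere.

(ii) The assumed inequality passes to $L^1$-limits of densities. Approximation by positive $C^1$ densities with exponential tails therefore extends it to every absolutely continuous $F$ that agrees with $F_0$ on $[-a,a]$.

Suppose that $\{T>S_n\}$ has positive measure. Then, for some $s$, the set $\{S_n<s<T\}$ has a bounded subset $B$ of positive measure. Choose $\theta$ and $s'>s$ with $B\subset(\theta+a,s')^n$, and put $t=s-\theta>a$. Extend $f_0(\cdot-\theta)$ from $[\theta-a,\theta+a]$ to a density with $q$-quantile $\theta$ that is constant on each of

$$(\theta-t,\theta-a),\qquad(\theta+a,s),\qquad(s,s'),$$

vanishes elsewhere, and gives mass $\delta$ to $(s,s')$. Then $P\{|S_n-\theta|>t\}=O(\delta^{n-r+1})$ as $\delta\to0$. A point of $B$ has at most $n-r$ coordinates above $s$, so

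$$P\{|T-\theta|>t\}\ge P(B)\ge c\delta^{n-r}.$$

This is a contradiction. The set $\{T<S_n\}$ is treated symmetrically. $\square$

## 2. The gain in covering probability

We return to the i.i.d. location model and ask how much can be gained over $S_n$ under the constraint of exact domination. Put

$$K(x)=\int_{-\infty}^xk,\qquad \psi(k)=2\int xk(x)K(x)\,dx,\qquad \gamma=\frac{\psi(k)}{2q\bar q},\qquad \sigma^2=\frac{q\bar q}{f(0)^2},$$

and let $\Phi$ and $\varphi$ be the standard normal df and density. Theorem 2.3 of Falk (1985) states, under its assumptions, that for fixed $t>0$

$$P\{|\hat q_n-\theta|\le t\sigma n^{-1/2}\}-P\{|S_n-\theta|\le t\sigma n^{-1/2}\}=2\gamma\alpha_nt\varphi(t)+o(\alpha_n). \tag{2.1}$$

The Cauchy example shows that $\hat q_n$ has to be modified. The idea is that a large error of $S_n$ is visible in the sample: if $S_n$ is much too large, the observations are denser on its right than on its left. Write $\alpha=\alpha_n$ and, for large $n$,

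$$\kappa=\alpha^{1/5},\qquad\tau=\alpha^{9/10},\qquad M=\lceil n\kappa^2\rceil,\qquad d_-=S_n-Y_{r-M:n},\qquad d_+=Y_{r+M:n}-S_n.$$

Put $T_n=S_n$ if $\min(d_-,d_+)>\kappa$. Otherwise put

$$T_n=\begin{cases}S_n-\tau&\text{if }d_->(1+\kappa)d_+,\\ S_n+\tau&\text{if }d_+>(1+\kappa)d_-,\\ \text{the point of }[S_n-\tau,S_n+\tau]\text{ nearest to }\hat q_n&\text{in the remaining case.}\end{cases} \tag{2.2}$$

This estimator does not depend on $\mathcal F$.

**2.3 THEOREM.** *Let $\mathcal F$ be regular and $m\ge1$. Assume that the derivatives of $F^{-1}$ up to order $m+1$ exist and are bounded on a fixed neighborhood of $q$, uniformly over $\mathcal F$; for $m=1$ this is automatic. Let $k$ be bounded and vanish outside $[-1,1]$, with $\int k=1$, $\int x^ik(x)\,dx=0$ for $1\le i\le m$, and $\psi(k)>0$. Suppose that $n^2\alpha_n^3\to\infty$ and $n\alpha_n^{2m+1}\to0$.*

*Then, given $\varepsilon\in(0,1)$ and $t^*>0$, there are $n_0$ and $c>0$ such that for all $n\ge n_0$, $\theta\in\mathbb R$ and $F\in\mathcal F$,*

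$$P\{T_n\ne\hat q_n\}\le e^{-cn\alpha_n}, \tag{2.4}$$

$$P\{|T_n-\theta|\le x\}>P\{|S_n-\theta|\le x\}\qquad\text{for every }x>0, \tag{2.5}$$

*and, for every $t$ with $0<t\le t^*n^{1/2}$,*

$$\frac{P\{|T_n-\theta|>t\sigma n^{-1/2}\}}{P\{|S_n-\theta|>t\sigma n^{-1/2}\}}\le\exp\left\{-(1-\varepsilon)\gamma\alpha_n\frac{t\varphi(t)}{1-\Phi(t)}\right\}. \tag{2.6}$$

For fixed $t$, (2.6) recovers the gain in (2.1). Where (2.1) applies, (2.4) therefore shows that $\gamma$ cannot be replaced by a larger constant. To first order, the exponent in (2.6) is what the normal approximation assigns to $n\alpha_n\psi(k)/(q\bar q)$ additional observations. Since (2.6) is a relative bound, it remains informative for arbitrarily short intervals and for exponentially small error probabilities.

**PROOF.** Take $\theta=0$, write $Q=F^{-1}$, and let $n$ be large. All $O$ and $o$ terms are uniform over $\mathcal F$, over the stated ranges of the variables, and over the events on which they are asserted. With $\nu=(\alpha/n)^{1/2}$ we have

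$$n^{-1}\ll\nu\ll\alpha\ll\tau\ll\kappa^4,\qquad n^{-1}\ll\kappa\tau\ll\alpha,\qquad n\alpha\ge n^{1/3},$$

where $\ll$ means that the ratio tends to zero.

*Step 1: a representation.* We use the exponential representation of order statistics (Rényi, 1953). Let $U$ have the beta law with parameters $r$ and $n-r+1$. Let $Z_{\pm1},Z_{\pm2},\dots$ be standard exponential variables, independent of each other and of $U$. For $j>0$ put

$$E_j=\sum_{i=1}^j\frac{Z_i}{n-r+1-i},\qquad E_{-j}=\sum_{i=1}^j\frac{Z_{-i}}{r-i},\qquad R_{\pm j}=1-e^{-E_{\pm j}}.$$

Then we may take $Y_{r+j:n}=Q(U+a_j(U))$, where $a_0=0$, $a_j(u)=(1-u)R_j$ for $j>0$, and $a_j(u)=-uR_j$ for $j<0$. The nominal value of $R_j$ is $\bar R_j=j/(n\bar q)$ for $j>0$ and $\bar R_j=|j|/(nq)$ for $j<0$. Set $R_0=\bar R_0=0$.

Let $N=\lceil n\alpha\rceil+1$, let $\xi_j$ be $E_j$ minus its mean, and put $\zeta=\nu+\max_{0<|j|\le N}|\xi_j|$. For $|h|\le1/2$ we have $\log Ee^{h(Z_1-1)}=h^2/2+O(|h|^3)$. Doob's inequality thus gives $E\exp(h\max|\xi_j|)\le16\exp(Ch^2\nu^2)$ for $0\le h\le cn$. Using Jensen's inequality when $h\nu\le1$, we obtain

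$$Ee^{h\zeta}\le\exp\{C(h\nu+h^2\nu^2)\},\qquad0\le h\le cn. \tag{2.7}$$

In particular $E\zeta^i=O(\nu^i)$ for each $i$. Define the events

$$A=\{|R_j/\bar R_j-1|\le\kappa/10\text{ for }j=\pm M\},\qquad G=A\cap\{\zeta\le\alpha\}.$$

Both are independent of $U$. The $R_{\pm M}$ are uniform order statistics, so Chernoff's binomial bound and (2.7) give

$$P(A^c)\le e^{-cn\kappa^4},\qquad P(G^c)\le e^{-cn\alpha}. \tag{2.8}$$

For $0<|j|\le N$ the mean of $E_j$ is $-\log(1-\bar R_j)+O(\alpha/n)$. Hence, on $G$,

$$R_j=\bar R_j+\xi_j+O(\alpha\zeta)=O(\alpha). \tag{2.9}$$

By (1.1), $\hat q_n=\sum_{|j|\le N}\pi_jY_{r+j:n}$, where $\pi_j$ is the integral of $\alpha^{-1}k((q-x)/\alpha)$ over $((r+j-1)/n,(r+j)/n]$. On this cell $|x-q-j/n|\le1/n$. Therefore $\sum\pi_j=1$, $\sum|\pi_j|\le C$, and

$$\sum_j\pi_j(j/n)^i=O(n^{-1})\quad(1\le i\le m),\qquad \sum_j\pi_j\bar R_j=\frac{\alpha k_1}{q\bar q}+O(n^{-1}), \tag{2.10}$$

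where $k_1=\int_0^\infty xk(x)\,dx=\int_{-\infty}^0|x|k(x)\,dx$. With $k_2=\int(K-1_{[0,\infty)})^2$, integration by parts gives $\psi(k)=2k_1-k_2$.

Now let $I\subset(0,1)$ be a fixed compact interval with $q$ in its interior. If $A$ occurs and $U\in I$, then

$$d_+=Q'(U)(1-U)R_M(1+O(\kappa^2)),\qquad d_-=Q'(U)UR_{-M}(1+O(\kappa^2)).$$

Hence $d_\pm\le\kappa$, and $\log(d_-/d_+)$ differs from $\log\{U\bar q/((1-U)q)\}$ by at most $\kappa/4$. It follows that

$$T_n=S_n-\tau\qquad\text{on }A\cap\{U\in I,\ U\ge q+\kappa\}. \tag{2.11}$$

On $G\cap\{U\in I\}$ we also have $|\hat q_n-S_n|\le C\alpha<\tau$. So, with $c_0=q\bar q/4$, on $G$

$$T_n\le\hat q_n\ \text{ if }-c_0\kappa\le U-q\le3\kappa,\qquad T_n\ge\hat q_n\ \text{ if }-3\kappa\le U-q\le c_0\kappa. \tag{2.12}$$

Since $P\{|U-q|>c_0\kappa\}\le e^{-cn\kappa^2}$, this proves (2.4).

*Step 2: inversion of the kernel estimator.* Write $\hat q_n=\Psi(U)$, where $\Psi=Q+\Delta$ and

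$$\Delta(u)=\sum_j\pi_j\{Q(u+a_j(u))-Q(u)\}.$$

Let $\bar a_j$ and $\bar\Delta$ arise by substituting $\bar R_j$ for $R_j$. We work on $G$, with $|u-q|\le3\kappa$. By (2.9),

$$\Delta=\bar\Delta+Q'\Lambda+O(\alpha\zeta),\qquad\Delta'=\bar\Delta'+O(\zeta),$$

where $\Lambda(u)=(1-u)\sum_{j>0}\pi_j\xi_j-u\sum_{j<0}\pi_j\xi_j$. Interchanging the sums and using a Riemann sum, we find

$$\Lambda(u)=\sum_il_i(Z_i-1),\qquad\max|l_i|=O(n^{-1}),\qquad\sum_il_i^2=(k_2+o(1))\nu^2. \tag{2.13}$$

Indeed, for $i>0$ we have $nl_i=K(-i/(n\alpha))+o(1)$ and $-nl_{-i}=1-K(i/(n\alpha))+o(1)$.

Next,

$$\bar\Delta'(u)=\sum_j\pi_j\{Q'(u+\bar a_j)-Q'(u)\}-\sum_j\pi_j\bar R_jQ'(u+\bar a_j).$$

Here $\bar a_j(u)=j/n+O(\kappa\alpha)$, and the functions $Q''$ are equicontinuous at $q$. By (2.10) the first sum is $o(\alpha)$, and

$$\bar\Delta'(u)=-Q'(q)\,\alpha k_1/(q\bar q)+o(\alpha).$$

Put $\beta=\bar\Delta(q)/Q'(q)$. Since $\bar a_j(q)=j/n$, Taylor's formula and (2.10) give $\beta=O(\alpha^{m+1}+n^{-1})$. The bandwidth conditions imply

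$$\beta=o(\nu),\qquad\beta=o(\alpha n^{-1/3}). \tag{2.14}$$

Both $\Delta$ and $\Delta'$ are $O(\alpha)$, so $\Psi$ is strictly increasing on $[q-3\kappa,q+3\kappa]$. For $|v-q|\le2\kappa$, the equation $\Psi(v-\delta)=Q(v)$ therefore defines a $C^1$ function $\delta(v)=O(\alpha)$ that does not involve $U$. From $Q(v)-Q(v-\delta)=\Delta(v-\delta)$ we get $\delta=(1+O(\alpha))\Delta(v)/Q'(v)$. Also $(1-\delta')\Psi'(v-\delta)=Q'(v)$. Thus

$$\delta(v)=\beta-\Big(\frac{k_1}{q\bar q}+o(1)\Big)\alpha(v-q)+\Lambda(v)+O(\alpha\zeta), \tag{2.15}$$

$$1-\delta'(v)=1+\frac{\alpha k_1}{q\bar q}+o(\alpha)+O(\zeta). \tag{2.16}$$

Let $b$ and $B$ be the density and the df of $U$. The functions $b$, $B$ and $1-B$ are log-concave. Put $\omega=(n/(q\bar q))^{1/2}$ and

$$\lambda(v)=-(\log b)'(v)=\frac{(n-1)v-(r-1)}{v(1-v)}.$$

For $|v-q|\le3\kappa$,

$$\lambda(v)=\omega^2(v-q)+O(1+n(v-q)^2),\qquad\lambda'(v)=(1+o(1))\omega^2. \tag{2.17}$$

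From now on $x=t\sigma n^{-1/2}$ and $v_\pm=F(\pm x)$. If $x\le x_1:=\tfrac32\kappa Q'(q)$, then $v_\pm=q\pm t/\omega+O(t^2/n)$ and $|v_\pm-q|\le2\kappa$. Integration of (2.17) then gives

$$\log\{b(v_+)/b(v_-)\}=O((t+t^3)n^{-1/2}). \tag{2.18}$$

*Step 3: bounded $t$.* Let $0<t\le t_0$ with $t_0$ fixed. By (2.12) and the substitution $u=v-\delta(v)$,

$$P\{|T_n|\le x\}\ge\int_{v_-}^{v_+}E[\,b(v-\delta(v))(1-\delta'(v));\,G\,]\,dv.$$

In this integral $z=\omega(v-q)$ is bounded, $\lambda=\omega z+O(1)$, and $\delta=O(\zeta)$. By (2.8) and (2.13)–(2.15),

$$E[\delta;G]=\beta-\frac{k_1\alpha z}{q\bar q\,\omega}+o(\alpha/\omega),\qquad\omega^2E[\delta^2;G]=\frac{k_2\alpha}{q\bar q}+o(\alpha).$$

We have $b(v-\delta)/b(v)=e^y$ with $y=\lambda\delta-(1+o(1))\omega^2\delta^2/2$. Now use the inequality $e^y\ge1+y+y^2/2+y^3/6$, together with (2.16), $E(\omega\zeta)^i=O(\alpha^{i/2})$ and $E\zeta=o(\alpha)$. The integrand, divided by $b(v)$, is at least

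$$1+\lambda\beta+\frac{\alpha}{q\bar q}\Big\{k_1-k_1z^2+\frac{k_2}2(z^2-1)\Big\}+o(\alpha)=1+\lambda\beta+\gamma\alpha(1-z^2)+o(\alpha).$$

Stirling's formula gives $b(v)=(1+o(1))\omega\varphi(z)$. By (2.18),

$$\beta\int_{v_-}^{v_+}\lambda b\,dv=\beta\{b(v_-)-b(v_+)\}=O(|\beta|t)=o(\alpha t).$$

Since $\int_{-t}^t(1-z^2)\varphi(z)\,dz=2t\varphi(t)$, we arrive at

$$P\{|T_n|\le x\}-P\{|S_n|\le x\}\ge(2\gamma+o(1))\,\alpha t\varphi(t),$$

uniformly in $0<t\le t_0$. Division by $P\{|S_n|>x\}=(2+o(1))(1-\Phi(t))$ proves (2.6) in this range. As $t_0$ was arbitrary, (2.6) holds for $0<t\le t_n$ with some sequence $t_n\to\infty$.

*Step 4: $t\ge t_n$ and $x\le x_1$.* Put $p_+=1-B(v_+)$, $p_-=B(v_-)$ and $\rho_\pm=b(v_\pm)/p_\pm$. By log-concavity and (2.17),

$$\frac1{\lambda(v_+)}\ge\frac1{\rho_+}\ge\int_0^\kappa e^{-\lambda(v_+)y}(1-Cny^2)\,dy=\frac{1-o(1)}{\lambda(v_+)}.$$

The same argument applies on the left, so $\rho_\pm=(1+o(1))\omega t=O(n\kappa)$. Log-concavity of $1-B$ also gives, for any $x>0$,

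$$1-B(v_+-y)\le p_+e^{\rho_+y},\qquad y\in\mathbb R. \tag{2.19}$$

If $T_n>x$, then $S_n>x-\tau$, and hence $U>v_+-C\tau>q-c_0\kappa$. If $G$ occurs as well, then $U>v_+-\delta(v_+)$. This follows from (2.12) when $U\le q+3\kappa$ and is trivial otherwise. By independence, (2.8) and (2.19),

$$P\{T_n>x\}/p_+\le E[e^{\rho_+\delta(v_+)};G]+e^{-cn\alpha+C\rho_+\tau}. \tag{2.20}$$

Apply Hölder's inequality with exponents $(1-\alpha^{1/4})^{-1}$ and $\alpha^{-1/4}$. Since $\rho_+\max|l_i|\to0$, (2.13) and (2.7) give

$$\log E\exp\{\rho_+\Lambda(v_+)+C\rho_+\alpha\zeta\}\le\Big(\frac{k_2}{2q\bar q}+o(1)\Big)\alpha t^2+C(\alpha^{3/2}t+\alpha^{11/4}t^2).$$

Insert this and (2.15) into (2.20). The last term of (2.20) can be absorbed, because $\rho_+\tau$, $\rho_+|\beta|$, $\alpha t^2$ and $\log(1/\alpha)$ are all $o(n\alpha)$. Treating the left tail in the same way, we obtain

$$P\{\pm T_n>x\}\le p_\pm\exp\{\pm\rho_\pm\beta-(\gamma+o(1))\alpha t^2\}.$$

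It remains to show that the two bias terms cancel to the required order. Hoeffding's lemma, applied to a two-point variable, gives

$$\log\frac{p_+e^{\rho_+\beta}+p_-e^{-\rho_-\beta}}{p_++p_-}\le\beta\,\frac{b(v_+)-b(v_-)}{p_++p_-}+\frac{\beta^2(\rho_++\rho_-)^2}8.$$

By (2.18) and the inequality $\min(1,y)\le y^{1/3}$,

$$\frac{|b(v_+)-b(v_-)|}{p_++p_-}\le Cn^{1/2}t\,\min(1,t^3n^{-1/2})\le Cn^{1/3}t^2.$$

Both terms in Hoeffding's bound are therefore $o(\alpha t^2)$, by (2.14). Since $t\varphi(t)/(1-\Phi(t))=(1+o(1))t^2$, this proves (2.6) in the present range.

*Step 5: $x_1\le x\le x_2$, with $x_2$ fixed.* Here and in Step 6 we treat the right tail; the left tail is symmetric. Choose $I$ to contain $F([-1,x_2+1])$ for every $F\in\mathcal F$. If $x-\tau<S_n\le x+\tau$, then $U\ge q+\kappa$, and (2.11) gives $T_n\le x$ on $A$. By (2.19),

$$P\{T_n>x\}\le P\{S_n>x+\tau\}+P(A^c)P\{S_n>x-\tau\}\le p_+\big(e^{-c\rho_+\tau}+e^{-cn\kappa^4+C\rho_+\tau}\big).$$

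The form of the beta density shows that $cnx\le\lambda(v_+)\le\rho_+\le(n-r+1)/(1-v_+)\le Cn$. Since $\tau\ll\kappa^4$, we get

$$P\{T_n>x\}\le2e^{-cnx\tau}P\{S_n>x\}.$$

Now $nx\tau\ge cn\kappa\tau\to\infty$, while $\alpha t^2\le C\alpha nx^2=o(nx\tau)$. This completes the proof of (2.6), and it proves (2.5) for $x\le x_2$.

*Step 6: $x>x_2$.* Write $w=w(x)$. By (1.6) we can fix $x_2$, independently of $n$, so that $w$ exceeds any prescribed constant. Let $g$ be the density of $S_n$. Then $P\{S_n>x\}-P\{T_n>x\}$ is at least

$$\int_x^{x+\tau}P\{T_n=S_n-\tau\mid S_n=s\}\,g(s)\,ds-\int_{x-\tau}^xP\{T_n>S_n\mid S_n=s\}\,g(s)\,ds. \tag{2.21}$$

By (1.7), $g$ varies on $[x-\tau,x+\tau]$ by a factor of at most $e^{Cn\tau w}$. Put

$$h=\min\{\kappa,\ Me^{-w/2}/(nf(x))\},\qquad y=nhf(x)/M\le e^{-w/2}.$$

Condition on $S_n=s$, where $|s-x|\le\tau$. The numbers $N_-$ and $N_+$ of observations in $[s-2h,s)$ and in $(s,s+h]$ are then independent binomial variables. By (1.7), for large $w$ and $n$ their means satisfy

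$$\mu_-\le CMye^{C\kappa w}\le Mye^{w/8},\qquad\mu_+\ge cMye^{w-C\kappa w}\ge Mye^{7w/8}.$$

In particular,

$$P\{N_-\ge M\}\le(e\mu_-/M)^M\le(e^{1+w/8}y)^M\le1/2.$$

By the definition of $T_n$, the event $T_n>S_n$ requires $d_-\le2\min(\kappa,d_+)$. Then either $N_-\ge M$, or else $h<\kappa$ and $N_+<M$. If $h<\kappa$, then $y=e^{-w/2}$ and $\mu_+\ge Me^{3w/8}$, so Chernoff's bound gives $P\{N_+<M\}\le e^{-\mu_+/8}\le y^M$. In all cases,

$$P\{T_n>S_n\mid S_n=s\}\le2(e^{1+w/8}y)^M.$$

On the other hand, $N_+\ge M$ and $N_-<M$ imply $T_n=S_n-\tau$. The variable $N_+$ is stochastically larger than a binomial variable with the same number of trials and mean $\mu=Mye^{w/2}\le M$. The latter equals $M$ with probability at least $(\mu/M)^Me^{-2\mu}$. Hence

$$P\{T_n=S_n-\tau\mid S_n=s\}\ge\tfrac12(e^{w/2-2}y)^M.$$

The ratio of the second integral in (2.21) to the first is therefore at most

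$$4\exp\{(3-3w/8)M+Cn\tau w\}.$$

Since $n\tau=o(M)$ and $w$ is large, this is less than one for all $x>x_2$ simultaneously. Thus (2.21) is positive, and (2.5) follows. $\square$
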